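# Near-Optimal Pricing in Near-Linear Memory for Repeated Auctions with I.I.D. Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated posted-price auction in which the buyer's value is a noiseless linear function of a $d$-dimensional context. Contexts are drawn i.i.d. from an unknown distribution on the unit ball. Known algorithms whose regret over $T$ rounds is polylogarithmic in $T$ for every such distribution store on the order of $d^2$ numbers or more. We show that this is unnecessary. Our algorithm stores $O(d\log^2T)$ numbers of $O(\log(dT))$ bits, performs $O(d\log^2 T)$ operations per round, and has regret $O(d\log^3T)$ against a truthful buyer. It needs no strong convexity or other condition on the distribution. Against a surplus-maximizing buyer with known discount factor $\gamma$, the bound grows by an additive $O(\log T\log(2d)/(1-\gamma))$. For long enough horizons, each term matches a lower bound for the corresponding kind of buyer up to logarithmic factors. The method also gives a one-pass, near-linear-memory algorithm for noiseless linear regression with truncated absolute error $\tilde O(\sqrt d/N)$ after $N$ i.i.d. examples.

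## 1 Introduction

A seller on an ad exchange has milliseconds to price an impression, and the impression may be described by millions of features. The seller can afford to keep some weight vectors for each buyer and take inner products with them. A matrix indexed by pairs of features is out of reach.

The LEAP algorithm of Amin, Rostamizadeh and Syed [1] fits this budget. It learns a linear valuation by stochastic gradient descent and has regret $\tilde O(T^{2/3})$ for i.i.d. contexts, even when the buyer lies to lower her future prices. The bound depends on a strong convexity parameter, which vanishes when features are collinear. Later work removed this parameter and reduced the regret to logarithmic in $T$ or below. It did so by replacing gradient descent with cutting-plane methods, which need quadratic memory.

We show that, in the model of [1], one algorithm has both advantages. Up to logarithmic factors, it has the memory and running time of gradient descent and the regret of the best cutting-plane method.

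| Algorithm | Regret, truthful buyer | Stored numbers | Contexts |
|---|---|---|---|
| LEAP [1] | $\tilde O(T^{2/3})$ | $O(d)$ | i.i.d., strong convexity |
| Ellipsoid pricing [3] | $O(d^2\log T)$ | $\Theta(d^2)$ | arbitrary |
| Liu et al. [6] | $O(d\log\log T+d\log d)$ | order $d^2$ or more | arbitrary |
| **This paper** | $O(d\log^3T)$ | $O(d\log^2T)$ | i.i.d., any distribution |

Polylogarithmic regret does not require the geometric convergence of cutting planes. It is enough to know the value to within about $d/t$ on round $t$. The distribution-free rate of gradient descent is $1/\sqrt t$. Momentum can improve this to order $1/t$, but its stochastic analyses break down when rare contexts have very high leverage. In addition, the seller can afford few rejected prices, and must know how accurate its estimate is on each individual context.

One object addresses all three difficulties. We maintain a *bracket*, an interval around the value of each context, represented by a small collection of weight vectors. Its lower end is a safe price, and its width sets the probability of exploring. The reciprocal of its width is a weight under which momentum is stable for every context distribution. The resulting fast solver is then used to compute a narrower bracket.

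## 2 Related work

Cohen et al. [3] introduced the cutting-plane approach to contextual pricing, and it was sharpened in [4, 5, 6]. Zhiyanov and Drutsa [7] obtained $O(\log^2T)$ regret against a strategic buyer, for fixed $d$ and $\gamma$. These results allow adversarial contexts, which ours does not, and they have fewer factors of $\log T$. All of them maintain an ellipsoid or a list of cuts. To our knowledge, no earlier algorithm with subquadratic memory has polylogarithmic regret for every context distribution.

We take from [1] the idea that a uniformly random price turns one purchase decision into an unbiased estimate of the value. Delaying the use of a discounting buyer's answers is also a known device [2, 8, 9], and we use it in the form given by Haghtalab et al. [9].

Our solver is a relative of the accelerated Kaczmarz method [10] and of accelerated stochastic gradient descent for least squares [11, 12]. The form of its potential function comes from that literature. The guarantees in [11, 12] depend on a statistical condition number, which is not bounded by any function of $d$. We remove this dependence by weighting the momentum step while leaving the projection step unweighted.

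The weights play the role of regularized $\ell_1$ Lewis weights [13]. Agarwal et al. [14] combine acceleration with leverage scores estimated along a decreasing sequence of regularizers, but they need repeated access to a stored data matrix. Representing uncertainty by fits to randomly perturbed data is the idea behind ensemble sampling [15] and perturbed-history exploration [16].

Quadratic memory is known to help in neighboring problems, including high-accuracy regression [17] and convex feasibility [18]. Those lower bounds do not conflict with our result, which uses i.i.d. data and needs only a polynomial rate of convergence.

## 3 Preliminaries

On each round $t=1,\dots,T$, a context $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le1$ is drawn independently from a distribution $\mathcal D$. The seller sees $\mathbf x_t$ and posts a price $p_t\in[0,1]$. The buyer accepts ($a_t=1$) or rejects ($a_t=0$).

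The buyer's value is $v_t=v(\mathbf x_t)\in[0,1]$, where $v(\mathbf x)=\mathbf w^*\cdot\mathbf x$ and $\|\mathbf w^*\|\le1$. The seller knows $T\ge8$, but neither $\mathbf w^*$ nor $\mathcal D$. Its regret is
$$R(T)=E\Big[\sum_{t=1}^T (v_t-a_tp_t)\Big].$$

A *truthful* buyer plays $a_t=\mathbf 1\{p_t\le v_t\}$. A *surplus-maximizing* buyer knows the seller's algorithm and plays any strategy maximizing $E[\sum_t\gamma^{t-1}a_t(v_t-p_t)]$, where $\gamma\in(0,1)$. We write $T_\gamma=1/(1-\gamma)$.

Memory is what the seller carries from one round to the next. Within a round, arithmetic operations, square roots, and uniform or Gaussian draws have unit cost. The main text treats stored numbers as exact. Appendix A.4 shows that $O(\log(dT))$ bits for each are enough.

For a positive definite matrix $A$, let $\|\mathbf z\|_A^2=\mathbf z^\top A\mathbf z$. All hidden constants are absolute. They are large, and we have not tried to optimize them.

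## 4 The SQUEEZE algorithm

Fix $\theta=1/100$, $K=300$ and $m=4\lceil32\ln T\rceil$. The algorithm runs in phases $k=3,4,\dots$ until round $T$. Phase $k$ has *scale* $h=2^{-k}$ and block length $n=1/(\theta^3h)$.

During a phase the seller holds a fixed *bracket*, which is a pair of functions with $-2\le v^-(\mathbf x)\le v^+(\mathbf x)\le2$. Its center, radius and weight are
$$c(\mathbf x)=\frac{v^+(\mathbf x)+v^-(\mathbf x)}2,\qquad \rho(\mathbf x)=\max\Big\{h,\frac{v^+(\mathbf x)-v^-(\mathbf x)}2\Big\},\qquad \omega(\mathbf x)=\frac{\theta h}{\rho(\mathbf x)}.$$
We omit the argument $\mathbf x$ when it is clear. The *safe price* is $v^-(\mathbf x)$ clipped to $[0,1]$. Unless stated otherwise, the seller posts the safe price and ignores the buyer's answer.

The first subroutine approximately inverts the matrix
$$H=h^2I+E_{\mathbf x\sim\mathcal D}[\omega(\mathbf x)\mathbf x\mathbf x^\top]$$
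without storing it and without using any of the buyer's answers.

> **Solve($\mathbf b$).** Set $\mathbf u_0=\mathbf s_0=\mathbf 0$ and $\mathbf q_0=\mathbf b$. For $i=0,\dots,n-1$, let $\mathbf x$ be the next context and set
> $$\begin{aligned}\mathbf y_i&=\mathbf u_i+\mathbf q_i, &\qquad \mathbf u_{i+1}&=(1-h)\big(\mathbf y_i-(\mathbf x\cdot\mathbf y_i)\mathbf x\big),\\ \mathbf s_{i+1}&=\mathbf s_i+\mathbf y_i, & \mathbf q_{i+1}&=\mathbf q_i-h^2\mathbf y_i-\omega(\mathbf x)(\mathbf x\cdot\mathbf y_i)\mathbf x.\end{aligned}$$
> Return $\frac1n\sum_{i=0}^{n-1}\mathbf s_i$.

The second takes approximate Newton steps on a randomly perturbed, weighted ridge regression.

> **Fit.** Draw $\mathbf g\sim N(\mathbf 0,K^2I)$ and set $\mathbf w=\mathbf g$. Repeat steps 1–3 a total of $k$ times, then return $\mathbf w$.
>
> 1. Draw $\mathbf g'\sim N(\mathbf 0,I)$ and set $\mathbf b=h^2(\mathbf g-\mathbf w)+Kh^2\mathbf g'$.
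> 2. On each of the next $n$ rounds, with context $\mathbf x$:
>    - With probability $\rho/2$, *probe*. Draw $\pi$ uniformly from $[c-\rho,c+\rho]$. If $\pi\in[0,1]$, post it and let $a$ be the answer. Otherwise let $a=\mathbf 1\{\pi<0\}$. Set $\hat v=c+2(2a-1)$.
>    - If the round is not a probe, set $\hat v=c$.
>    - Draw $\zeta\sim N(0,1)$ and add $\big(\frac{\omega}{n}(\hat v-\mathbf w\cdot\mathbf x)+Kh\sqrt{\omega/n}\,\zeta\big)\mathbf x$ to $\mathbf b$.
> 3. Add Solve($\mathbf b$) to $\mathbf w$.

> **SQUEEZE, with delay $D\ge0$.** Start with $v^-\equiv-2$ and $v^+\equiv2$. In each phase:
>
> 1. Call Fit $m$ times in succession, obtaining $\mathbf w_1,\dots,\mathbf w_m$.
> 2. Wait $D$ rounds.
> 3. Let $z^-(\mathbf x)$ and $z^+(\mathbf x)$ be the $(m/4)$-th smallest and $(m/4)$-th largest of the numbers $\mathbf w_i\cdot\mathbf x$. The next bracket consists of $z^-(\mathbf x)$ and $z^+(\mathbf x)$, each clipped to $[v^-(\mathbf x),v^+(\mathbf x)]$.

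Phase $k$ lasts $2nkm+D>2^{k+1}$ rounds, so every phase that begins has $k\le\log_2T$ and $h\ge1/T$. The bracket is represented by the outputs of all earlier calls to Fit, and is evaluated at $\mathbf x$ by replaying step 3 for each earlier phase. The subroutines use a constant number of further vectors. Hence the algorithm stores $O(d\log^2T)$ numbers and performs $O(d\log^2T)$ operations per round.

### 4.1 Analysis of one phase

Fix a phase and its bracket, and write $\|\cdot\|_*$ for $\|\cdot\|_{H^{-1}}$. For a random vector $\mathbf z$, let $\|\mathbf z\|_{H,2}=(E\|\mathbf z\|_H^2)^{1/2}$, and define $\|\mathbf z\|_{*,2}$ likewise.

Since $\theta h/2\le\omega\le\theta$ and $h\le 1/8$, we have $h^2I\preceq H\preceq I$. Define the *margin* $\mu(\mathbf x)=h\|\mathbf x\|_*$, so that $h\|\mathbf x\|\le\mu(\mathbf x)\le1$. A context $\mathbf x$ is *covered* if
$$v^-(\mathbf x)+\mu(\mathbf x)\le v(\mathbf x)\le v^+(\mathbf x)-\mu(\mathbf x).$$
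The bracket is *sound* if the uncovered contexts have $\mathcal D$-mass at most $T^{-3}$. The initial bracket covers every context.

The margin links the bracket to the solver. A covered context has $\mu\le\rho$, and therefore $\omega(\mathbf x)\|\mathbf x\|_*\le\theta$, however rare that context is. Let $Q(\mathbf y)=h\|\mathbf y\|^2+E_{\mathbf x}(\mathbf x\cdot\mathbf y)^2$. For a sound bracket and every $\mathbf y$,
$$E_{\mathbf x}\|\omega(\mathbf x)(\mathbf x\cdot\mathbf y)\mathbf x\|_*^2\le\theta^2Q(\mathbf y)\qquad\text{and}\qquad Q(\mathbf y)\le\frac2{\theta h}\|\mathbf y\|_H^2.\tag{1}$$
In the first inequality, covered contexts contribute at most $\theta^2E_{\mathbf x}(\mathbf x\cdot\mathbf y)^2$. Uncovered contexts contribute at most $T^{-3}\theta^2\|\mathbf y\|^2/h^2\le\theta^2h\|\mathbf y\|^2$. The second inequality follows from $\omega\ge\theta h/2$.

The condition number of $H$ can be of order $1/h^2$, yet Solve needs only $O(1/h)$ contexts.

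**Lemma 1.** *Solve($\mathbf b$) returns $L\mathbf b$, where the matrix $L$ depends only on the bracket and the $n$ contexts read. If the bracket is sound, then for every fixed $\mathbf b$,*
$$\|L\mathbf b-H^{-1}\mathbf b\|_{H,2}\le4\theta\|\mathbf b\|_*.$$

**Lemma 2.** *Let $\hat H=h^2I+\frac1n\sum_t\omega(\mathbf x_t)\mathbf x_t\mathbf x_t^\top$, where the sum is over $n$ contexts independent of $L$. If the bracket is sound, then for every fixed $\mathbf e$,*
$$\|(I-L\hat H)\mathbf e\|_{H,2}\le\|\mathbf e\|_H/20.$$

The proofs are in Appendices A.1 and A.2.

To analyze Fit we use a *reference run*, with the same contexts and seller's coins as the actual run. In the reference run every probe is answered truthfully, and $\hat v$ is replaced by $v(\mathbf x)$ whenever $\mathbf x$ is uncovered. A probe at a covered context has $E[2a-1]=(v-c)/\rho$. Thus, in the reference run, every context satisfies
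$$E[\hat v\mid\mathbf x]=v(\mathbf x),\qquad\operatorname{Var}(\hat v\mid\mathbf x)\le2\rho(\mathbf x).\tag{2}$$
Given the bracket and the contexts of a phase, the estimates $\hat v$ are independent of one another and of the Gaussian draws. Lemmas 3 and 4 use only this independence and (2).

**Lemma 3.** *In the reference run, suppose that the bracket is sound. Let $\mathbf w$ be the output of Fit and let $\mathbf e=\mathbf w-\mathbf w^*$. Then:*

1. $\|\mathbf e\|_{H,2}\le1000\,h\sqrt d$.
2. *For every fixed $\mathbf x$, each of the events $\mathbf e\cdot\mathbf x\ge2\mu(\mathbf x)$ and $\mathbf e\cdot\mathbf x\le-2\mu(\mathbf x)$ has probability at least $0.43$.*

The proof is in Appendix A.3. The first part makes the next bracket narrow, and the second makes it sound.

### 4.2 Truthful buyer

Let $\mathcal G_k$ be the event that the brackets of phases $3,\dots,k$ are all sound. Let $\bar\rho_k=E_{\mathbf x}\rho(\mathbf x)$ be the mean radius in phase $k$.

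**Lemma 4.** *In the reference run, all brackets are sound with probability at least $1-1/T$. Moreover, there is an absolute constant $C$ such that $E[\bar\rho_k\mathbf 1\{\mathcal G_k\}]\le Cd\,2^{-k}$ for every phase $k$.*

*Proof.* To leave room for rounding, we use Lemma 3 only with $1200$, $\mu(\mathbf x)$ and $0.4$ in place of $1000$, $2\mu(\mathbf x)$ and $0.43$. Condition on the history before phase $k$, and suppose that $\mathcal G_k$ holds. The errors $\mathbf e_i=\mathbf w_i-\mathbf w^*$ of the $m$ calls are independent.

Brackets are nested and $h$ decreases, so $h\rho(\mathbf x)$ decreases from phase to phase. Hence
$$H/h^2=I+\theta\,E_{\mathbf x}\big[\mathbf x\mathbf x^\top/(h\rho(\mathbf x))\big]$$
increases in the positive semidefinite order, and the margin $\mu(\mathbf x)$ never increases.

Fix a covered $\mathbf x$. By Lemma 3 and Hoeffding's inequality, except with probability $2e^{-2(0.15)^2m}\le2T^{-5}$, at least $m/4$ of the predictions $\mathbf w_i\cdot\mathbf x$ are at most $v-\mu$ and at least $m/4$ are at least $v+\mu$. In that case $z^-\le v-\mu$ and $z^+\ge v+\mu$, so the next bracket also covers $\mathbf x$.

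Let $\Delta_k$ be the mass of the contexts covered in phase $k$ but not in phase $k+1$. Integrating over $\mathbf x$ gives $E[\Delta_k\mathbf 1\{\mathcal G_k\}]\le2T^{-5}$. If some bracket is unsound, then $\sum_k\Delta_k\mathbf 1\{\mathcal G_k\}>T^{-3}$, as one sees by considering the first such bracket. By Markov's inequality this has probability at most $2T^{-2}\log_2T\le1/T$.

For the radius, subtract the smallest $m/4$ predictions from the largest $m/4$. This gives
$$\tfrac m4\big(z^+(\mathbf x)-z^-(\mathbf x)\big)\le\sum_{i=1}^m|\mathbf e_i\cdot\mathbf x|.$$
Clipping does not widen an interval, so the next radius is at most $h/2+\frac2m\sum_i|\mathbf e_i\cdot\mathbf x|$. For any $\mathbf e$, the Cauchy–Schwarz inequality gives
$$E_{\mathbf x}|\mathbf e\cdot\mathbf x|\le\sqrt{E_{\mathbf x}[1/\omega]}\,\sqrt{E_{\mathbf x}[\omega\,(\mathbf e\cdot\mathbf x)^2]}\le\sqrt{\frac{\bar\rho_k}{\theta h}}\,\|\mathbf e\|_H.\tag{3}$$
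By Lemma 3, the conditional expectation of $\bar\rho_{k+1}$ is therefore at most $h/2+24000\sqrt{\bar\rho_k\,hd}$.

Put $\alpha_k=E[\bar\rho_k\mathbf 1\{\mathcal G_k\}]/(d2^{-k})$. Jensen's inequality gives $\alpha_{k+1}\le1+48000\sqrt{\alpha_k}$. Since $\alpha_3\le16$, induction gives $\alpha_k\le48001^2$. $\square$

**Theorem 1.** *For every $\mathcal D$ and $\mathbf w^*$ as in Section 3, SQUEEZE with $D=0$ has regret*
$$R(T)=O(d\log^3T)$$
*against a truthful buyer. It stores $O(d\log^2T)$ numbers of $O(\log(dT))$ bits and performs $O(d\log^2T)$ operations per round.*

*Proof.* We allow any $D$, for later use. Let $\mathcal B$ be the event that, in the reference run, some bracket is unsound or some $\mathbf x_t$ is uncovered. Each context is independent of the bracket in force when it arrives. So Lemma 4 gives $\Pr[\mathcal B]\le1/T+T\cdot T^{-3}$, and $\mathcal B$ contributes $O(1)$ to the regret.

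Outside $\mathcal B$, the actual and reference runs coincide. A probe loses at most $1$. On any other round, the safe price is either $0$ or a price $v^-(\mathbf x_t)<v_t$ that is accepted. In both cases the loss is at most $v_t-v^-(\mathbf x_t)\le2\rho(\mathbf x_t)$. A round is a probe with probability at most $\rho(\mathbf x_t)/2$, and no round loses more than $1$. Lemma 4 therefore gives
$$R(T)\le O(1)+\sum_{3\le k\le\log_2T}\big(2\theta^{-3}2^kkm+D\big)\min\{1,\,3Cd2^{-k}\}=O\big(d\log^3T+D\log(2d)\big).\tag{4}$$
The counts of stored numbers and operations were given after the algorithm. The word length is treated in Appendix A.4. $\square$

### 4.3 Surplus-maximizing buyer

Now set $D=\lceil T_\gamma\ln(T^2T_\gamma)\rceil$, so that $\gamma^DT_\gamma\le T^{-2}$.

**Lemma 5.** *Almost surely, a surplus-maximizing buyer is truthful on every round with $p_t\ne v_t$ whose answer is ignored, and on every probe with $|p_t-v_t|>T^{-2}$.*

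*Proof.* If the answer is ignored, she can replace a lie by the truth and then continue exactly as before. This strictly increases her surplus.

Suppose that she lies on a probe in round $t$ with $|p_t-v_t|>T^{-2}$. Modify her strategy on this event so that she is truthful from round $t$ onward. She gains more than $\gamma^{t-1}T^{-2}$ in round $t$. Prices in the rest of the phase do not depend on her answers in that phase, so she loses nothing there. The next phase starts more than $D$ rounds later, so her remaining loss is at most $\gamma^{t-1}\gamma^DT_\gamma\le\gamma^{t-1}T^{-2}$. By optimality, the event has probability zero. $\square$

**Theorem 2.** *For every $\mathcal D$ and $\mathbf w^*$ as in Section 3 and every known $\gamma\in(0,1)$, SQUEEZE with the delay above has regret*
$$R(T)=O\big(d\log^3T+T_\gamma\log T\,\log(2d)\big)$$
*against a surplus-maximizing buyer. Its memory and running time are as in Theorem 1.*

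*Proof.* We may assume $T_\gamma\le T$, since the regret never exceeds $T$. In the reference run, a given round is a probe with $|\pi-v_t|\le T^{-2}$ with probability at most $\frac\rho2\cdot\frac{2T^{-2}}{2\rho}\le T^{-2}$. Add these $T$ events to $\mathcal B$, which increases its probability by at most $1/T$.

Outside $\mathcal B$, Lemma 5 and induction on $t$ show that the seller's states and prices agree in the two runs, and that every positive safe price is accepted. Hence (4) holds, with $D=O(T_\gamma\log T)$. $\square$

## 5 Extensions

### 5.1 Optimality

A seller with unlimited memory can improve Theorem 1 by at most logarithmic factors once $T\ge d^{3/2}$. This follows from a standard coordinate-by-coordinate argument, given in Appendix A.5.

**Proposition 1.** *If $d\ge4$ and $T\ge d^{3/2}$, then for every seller there are $\mathcal D$ and $\mathbf w^*$ for which $R(T)\ge(d-1)/16$ against a truthful buyer.*

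For a surplus-maximizing buyer, Theorem 3 of [2] shows that every seller has regret at least $\frac1{12}\sum_{t=1}^T\gamma^{t-1}$ for some fixed value in $[0,1]$. This is our model with a constant context. So a term of order $T_\gamma$ is necessary in Theorem 2 when $T\ge T_\gamma$.

### 5.2 Noiseless linear regression

If the values are observed, the same method returns a single accurate weight vector. For comparison, the standard distribution-free guarantee for one pass of stochastic gradient descent is absolute error $O(N^{-1/2})$.

**Theorem 3.** *Let $\mathbf x_1,\dots,\mathbf x_N$, with $N\ge 8$, be i.i.d. from any distribution on the unit ball, and let $\|\mathbf w^*\|\le1$. There is a one-pass algorithm, with the memory and per-example time of Theorem 1 for $T=N$, that reads the pairs $(\mathbf x_t,\mathbf w^*\cdot\mathbf x_t)$ and returns $\mathbf w$ with*
$$E\min\{1,|(\mathbf w-\mathbf w^*)\cdot\mathbf x|\}=O\big(\sqrt d\,\log^2N/N\big),$$
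*where $\mathbf x$ is a fresh context. For $N\ge d$, every algorithm has error at least $\sqrt d/(8N)$ on some instance.*

*Proof.* Run SQUEEZE with $T=N$, $D=0$ and $\hat v=v(\mathbf x)$ for $\lfloor N/2\rfloor$ rounds. Condition (2) holds, and the initial bracket covers every context because $|v|\le1$. So Lemma 4 applies.

Let $k$ be the phase in progress. Summing the phase lengths shows that $h=2^{-k}=O(\log^2N/N)$. If $k=3$ the claim is trivial. Otherwise, call Fit once more with the current bracket and $K=0$, and return its output. This call is shorter than phase $k-1$, so enough examples remain.

In recursion (7) of Appendix A.3 we now have $\mathbf e_0=-\mathbf w^*$ and $\mathbf f_j=-h^2\mathbf w^*$, so $\|\mathbf e_0\|_H\le1$ and $\|\mathbf f_j\|_*\le h$. On $\mathcal G_k$, inequality (8) gives $\|\mathbf w-\mathbf w^*\|_{H,2}\le3h$. By (3) and Lemma 4, the expected error is $O(h\sqrt d)+1/N$.

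For the lower bound, let $\mathbf x$ equal each standard basis vector with probability $1/(2N)$, and $\mathbf 0$ otherwise. Let the coordinates of $\mathbf w^*$ be independent and uniform on $\{\pm1/\sqrt d\}$. Each basis vector is unseen with probability at least $1/2$, and the expected truncated error on it is then at least $1/(2\sqrt d)$. Summing over coordinates gives $\sqrt d/(8N)$. $\square$

## 6 Conclusion

For noiseless linear values and i.i.d. contexts, near-optimal pricing needs neither strong convexity nor quadratic memory. Our analysis relies on the i.i.d. assumption, because the stream of future contexts stands in for a stored matrix. It does not settle whether near-linear memory also allows the $\log\log T$ dependence of [6], or whether a constant number of vectors would be enough.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* The updates are linear, with coefficients that depend only on the bracket and the contexts. This proves the first claim, and lets us assume $\|\mathbf b\|_*=1$.

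**A potential function.** Let $V_i=\|\mathbf u_i\|^2+\|\mathbf q_i\|_*^2$, and let $E_i$ denote expectation over the context read in step $i$. Since $\|\mathbf x\|\le1$, we have $\|\mathbf y-(\mathbf x\cdot\mathbf y)\mathbf x\|^2\le\|\mathbf y\|^2-(\mathbf x\cdot\mathbf y)^2$. With $(1-h)^2\le1-h$ and $h\le1/8$, this gives
$$E_i\|\mathbf u_{i+1}\|^2\le(1-h)\|\mathbf y_i\|^2-\tfrac78E_i(\mathbf x\cdot\mathbf y_i)^2.$$
The mean of $\mathbf q_i-\mathbf q_{i+1}$ is $H\mathbf y_i$, and $\|h^2\mathbf y_i\|_*\le h\|\mathbf y_i\|$. By (1),
$$E_i\|\mathbf q_{i+1}\|_*^2\le\|\mathbf q_i\|_*^2-2\,\mathbf q_i\cdot\mathbf y_i+2h^2\|\mathbf y_i\|^2+2\theta^2Q(\mathbf y_i).$$
Add these inequalities, and use $\|\mathbf y_i\|^2-2\,\mathbf q_i\cdot\mathbf y_i\le\|\mathbf y_i-\mathbf q_i\|^2=\|\mathbf u_i\|^2$ and $2h^2\le h/4$. We obtain
$$E_iV_{i+1}\le V_i-\big(\tfrac34-2\theta^2\big)Q(\mathbf y_i)\le V_i-\tfrac12Q(\mathbf y_i).\tag{5}$$
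Since $V_0=1$, it follows that
$$E\|\mathbf u_n\|^2\le1,\qquad\sum_{i<n}E\,Q(\mathbf y_i)\le2.\tag{6}$$

**A martingale.** Let $\mathbf M_i=H\mathbf s_i+\mathbf q_i-\mathbf b$. Then $\mathbf M_0=\mathbf 0$, and
$$\mathbf M_{i+1}-\mathbf M_i=E_i[\omega(\mathbf x)(\mathbf x\cdot\mathbf y_i)\mathbf x]-\omega(\mathbf x)(\mathbf x\cdot\mathbf y_i)\mathbf x.$$
These are martingale differences, so (1) and (6) give $\|\mathbf M_i\|_{*,2}\le\sqrt2\,\theta$. Averaging the definition of $\mathbf M_i$ over $i$ gives
$$HL\mathbf b-\mathbf b=\frac1n\sum_{i<n}\mathbf M_i-\frac1n\sum_{i<n}\mathbf q_i.$$

**The average of the $\mathbf q_i$.** Let $\Sigma=E[\mathbf x\mathbf x^\top]$, and let $\boldsymbol\delta_i=(\mathbf x\cdot\mathbf y_i)\mathbf x-\Sigma\mathbf y_i$ for the context read in step $i$. Since $\mathbf q_i=\mathbf y_i-\mathbf u_i$ and $\mathbf u_0=\mathbf 0$,
$$\sum_{i<n}\mathbf q_i=\mathbf u_n+\sum_{i<n}(\mathbf y_i-\mathbf u_{i+1})=\mathbf u_n+h\sum_{i<n}\mathbf y_i+(1-h)\sum_{i<n}\boldsymbol\delta_i+(1-h)\sum_{i<n}\Sigma\mathbf y_i.$$
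We bound the four terms using (6) and $\|\cdot\|_*\le\|\cdot\|/h$.

- $E\|\mathbf u_n\|_*^2\le1/h^2$.
- $E\|h\sum_i\mathbf y_i\|_*^2\le n\sum_iE\|\mathbf y_i\|^2\le2n/h$.
- The $\boldsymbol\delta_i$ are martingale differences, so $E\|\sum_i\boldsymbol\delta_i\|_*^2\le h^{-2}\sum_iE(\mathbf x\cdot\mathbf y_i)^2\le2/h^2$.
- By (1), $\Sigma\preceq\frac2{\theta h}H$, and hence $\Sigma H^{-1}\Sigma\preceq\frac2{\theta h}\Sigma$. Thus $E\|\sum_i\Sigma\mathbf y_i\|_*^2\le\frac{2n}{\theta h}\sum_iE[\mathbf y_i^\top\Sigma\mathbf y_i]\le\frac{4n}{\theta h}$.

Since $nh=\theta^{-3}$ and $\theta=1/100$, the triangle inequality gives
$$\|L\mathbf b-H^{-1}\mathbf b\|_{H,2}=\|HL\mathbf b-\mathbf b\|_{*,2}\le\sqrt2\,\theta+\theta^3+\sqrt2\,\theta^{3/2}+\sqrt2\,\theta^3+2\theta\le4\theta.\qquad\square$$

### A.2 Proof of Lemma 2

*Proof.* The vector $(\hat H-H)\mathbf e$ is an average of $n$ independent centered terms. By (1),
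$$E\|(\hat H-H)\mathbf e\|_*^2\le\theta^2Q(\mathbf e)/n\le2\theta^4\|\mathbf e\|_H^2.$$
In particular, $\|\hat H\mathbf e\|_{*,2}\le(1+2\theta^2)\|\mathbf e\|_H$. Now write
$$(I-L\hat H)\mathbf e=(H^{-1}-L)\hat H\mathbf e-H^{-1}(\hat H-H)\mathbf e$$
and apply Lemma 1 conditionally on $\hat H$. The resulting bound is $\big(4\theta(1+2\theta^2)+2\theta^2\big)\|\mathbf e\|_H\le\|\mathbf e\|_H/20$. $\square$

### A.3 Proof of Lemma 3

*Proof.* Let $\mathbf e_j$ be the value of $\mathbf w-\mathbf w^*$ after $j$ repetitions, so that $\mathbf e_0=\mathbf g-\mathbf w^*$ and $\mathbf e=\mathbf e_k$. In repetition $j$, let $L_j$ be the matrix of Solve, and let $\hat H_j$ be formed from the $n$ contexts of step 2. Summing over those same rounds, define
$$\boldsymbol\eta_j=\frac1n\sum_t\omega(\mathbf x_t)(\hat v_t-v_t)\mathbf x_t,\qquad\boldsymbol\xi_j=h\mathbf g'+\sum_t\sqrt{\omega(\mathbf x_t)/n}\;\zeta_t\mathbf x_t.$$
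Then
$$\mathbf e_j=(I-L_j\hat H_j)\mathbf e_{j-1}+L_j\mathbf f_j,\qquad\mathbf f_j=h^2(\mathbf g-\mathbf w^*)+\boldsymbol\eta_j+Kh\,\boldsymbol\xi_j.\tag{7}$$

Let $\mathcal X$ denote all contexts read during the call. Given $\mathcal X$, the vectors $\mathbf g,\boldsymbol\eta_1,\dots,\boldsymbol\eta_k,\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$ are independent, and $\boldsymbol\xi_j\sim N(\mathbf 0,\hat H_j)$. By (2) and the identity $\omega\rho=\theta h$, the vector $\boldsymbol\eta_j$ has conditional mean zero and
$$\operatorname{Cov}(\boldsymbol\eta_j\mid\mathcal X)\preceq\frac{2\theta h}n\hat H_j\preceq h^2\hat H_j.$$

**Part 1.** Since $E\operatorname{tr}(H^{-1}\hat H_j)=d$,
$$\|\mathbf f_j\|_{*,2}\le h(K\sqrt d+1)+h\sqrt d+Kh\sqrt d\le602\,h\sqrt d.$$
The pair $(L_j,\hat H_j)$ is independent of $\mathbf e_{j-1}$, and $L_j$ is independent of $\mathbf f_j$. So Lemmas 1 and 2 give
$$\|\mathbf e_j\|_{H,2}\le\tfrac1{20}\|\mathbf e_{j-1}\|_{H,2}+1.04\,\|\mathbf f_j\|_{*,2}.$$
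Unrolling this and using $20^{-k}\le h$,
$$\|\mathbf e_k\|_{H,2}\le h\|\mathbf e_0\|_{H,2}+1.1\max_j\|\mathbf f_j\|_{*,2}.\tag{8}$$
As $\|\mathbf e_0\|_{H,2}\le301\sqrt d$, the right side is at most $1000\,h\sqrt d$.

**Part 2.** The claim is trivial for $\mathbf x=\mathbf 0$, so assume $\mathbf x\neq\mathbf 0$. Unrolling (7) gives
$$\mathbf e_k=\Phi(\mathbf g-\mathbf w^*)+\sum_{j=1}^k\Gamma_j(\boldsymbol\eta_j+Kh\,\boldsymbol\xi_j),$$
where the matrices $\Phi$ and $\Gamma_j$ are determined by $\mathcal X$, and $\Gamma_k=L_k$. Let
$$\tau^2=\|\Phi^\top\mathbf x\|^2+h^2\sum_{j=1}^k\|\Gamma_j^\top\mathbf x\|_{\hat H_j}^2.$$
Write $\mathbf e_k\cdot\mathbf x=Z+Y$, where $Z$ collects the terms in $\mathbf g$ and the $\boldsymbol\xi_j$, and $Y$ collects the terms in $\mathbf w^*$ and the $\boldsymbol\eta_j$. Given $\mathcal X$, the two are independent, $Z\sim N(0,K^2\tau^2)$, and
$$E[Y^2\mid\mathcal X]=(\mathbf x\cdot\Phi\mathbf w^*)^2+\sum_j\operatorname{Var}(\mathbf x\cdot\Gamma_j\boldsymbol\eta_j\mid\mathcal X)\le\tau^2.$$

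Next we bound $\tau$ from below. Let $\mathbf y=H^{-1}\mathbf x$, so that $\|\mathbf y\|_H=\|\mathbf x\|_*$. By Lemma 2, the identity $E\hat H_k=H$ and Markov's inequality, with probability at least $1-\frac1{100}-\frac1{25}=0.95$ over $\mathcal X$ we have both
$$\|(I-L_k\hat H_k)\mathbf y\|_H\le\tfrac12\|\mathbf x\|_*\qquad\text{and}\qquad\|\mathbf y\|_{\hat H_k}\le5\|\mathbf x\|_*.$$
On this event, two applications of the Cauchy–Schwarz inequality give
$$\tfrac12\|\mathbf x\|_*^2\le\mathbf x\cdot L_k\hat H_k\mathbf y\le5\,\|L_k^\top\mathbf x\|_{\hat H_k}\|\mathbf x\|_*.$$
Hence $\tau\ge h\|L_k^\top\mathbf x\|_{\hat H_k}\ge\mu(\mathbf x)/10$.

Given such an $\mathcal X$, we have $|Y|\le10\tau$ with probability at least $0.99$. Independently, $Z\ge30\tau=K\tau/10$ with probability at least $0.46$. When both hold, $\mathbf e_k\cdot\mathbf x\ge20\tau\ge2\mu(\mathbf x)$. The overall probability is at least $0.95\cdot0.99\cdot0.46>0.43$. The other tail follows in the same way from $Z\le-30\tau$. $\square$

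### A.4 Finite precision

Let $\epsilon=(dT)^{-C_1}$ for a sufficiently large absolute constant $C_1$. Whenever a stored vector is updated, round its coordinates to multiples of $\epsilon$. If a coordinate ever exceeds $1/\epsilon$ in absolute value, stop learning and post the price $0$. Each stored number then takes $O(\log(dT))$ bits. Below, the exponents in $(dT)^{O(1)}$ do not depend on $C_1$.

First ignore the stopping rule. In the reference run, fix a sound bracket, defined by whatever rounded vectors have been stored. Let $\mathbf w$ and $\tilde{\mathbf w}$ be the exact and rounded outputs of a call to Fit with this bracket and the same random draws.

Every update is affine in the working vectors, and its coefficients do not depend on them. Hence $\tilde{\mathbf w}-\mathbf w$ is a sum of $O(T)$ propagated rounding errors. Each error has norm at most $\epsilon\sqrt d$, and is independent of the later contexts that propagate it. The norms $\|\cdot\|$, $\|\cdot\|_H$ and $\|\cdot\|_*$ are within a factor $T^2$ of one another. We claim that each error grows by at most a factor $T^{O(1)}$ in root mean square.

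- For an error in $\mathbf u_i$ or $\mathbf q_i$, inequality (5) holds from any starting state. If the error has potential $V$, the induced changes $\Delta\mathbf y_j$ satisfy $\sum_jE\|\Delta\mathbf y_j\|^2\le2V/h$. So the output of Solve changes by at most $\sqrt{2nV/h}$ in root mean square.
- An error in $\mathbf s_i$, or in the sum that Solve returns, is not amplified within Solve.
- An error in $\mathbf b$ is controlled by Lemma 1.
- An error in $\mathbf w$, including one caused by the preceding cases, contracts in later repetitions by Lemma 2.
- An error in $\mathbf g$ changes $\mathbf e_0$ and the $\mathbf f_j$, and is controlled by (8).

By the triangle inequality, $(E\|\tilde{\mathbf w}-\mathbf w\|^2)^{1/2}\le\epsilon(dT)^{O(1)}\le h/10$. So with probability at least $0.99$ we have $\|\tilde{\mathbf w}-\mathbf w\|\le h$, and then $|(\tilde{\mathbf w}-\mathbf w)\cdot\mathbf x|\le h\|\mathbf x\|\le\mu(\mathbf x)$ for all $\mathbf x$.

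Thus $\tilde{\mathbf w}$ satisfies Lemma 3 with $1200$, $\mu(\mathbf x)$ and $0.4$, which is the form used in Lemma 4. In Theorem 3, the bound $3h$ becomes $4h$.

Finally, (6), (8) and the estimates above show that, while the brackets are sound, every stored coordinate has second moment $(dT)^{O(1)}$. By Markov's inequality and a union bound, the stopping rule is triggered during that time with probability at most $1/T$. This adds at most $1$ to the regret, and at most $1/N$ to the error in Theorem 3. $\square$

### A.5 Proof of Proposition 1

*Proof.* Let $\mathcal D$ be uniform on $d-1$ contexts, the $i$-th of which has entries $1/\sqrt2$ in coordinates $i$ and $d$ and zeros elsewhere. Let $w^*_d=1/\sqrt2$, and for $i<d$ let $w^*_i=\sigma_i/\sqrt{2d}$ with independent uniform signs $\sigma_i$. The value of context $i$ is $v_{\sigma_i}$, where $v_\pm=\frac12\pm\frac1{2\sqrt d}$.

Fix $i$, the seller's coins, the context sequence and all the other signs. Let $N_i$ be the number of appearances of context $i$, and consider the run with $\sigma_i=-1$. If the seller ever prices context $i$ above $v_-$, it loses $v_-\ge1/4$. If it never does, the run with $\sigma_i=+1$ is identical and loses at least $N_i/\sqrt d$ on context $i$.

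So the expected regret on context $i$ is at least $\frac12E\min\{1/4,N_i/\sqrt d\}$. The binomial variable $N_i$ has mean at least $\sqrt d\ge2$, so its median is at least $\lfloor\sqrt d\rfloor\ge\sqrt d/2$. Each context therefore contributes at least $1/16$. Summing over $i$ and fixing the worst signs completes the proof. $\square$
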